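# The worst-case number of gradient steps over a non-orthogonal Boolean basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We train the last layer of a net by gradient descent on the quadratic loss, on top of $d$ linearly independent $\pm1$-valued functions. Let $C(k)$ be the largest average energy of the target class that a $k$-dimensional subspace can capture. For every basis and input distribution, $d^{\,d/k+3}$ steps, at a suitable rate and with small noise, bring the average loss within $C(k)+2/d$ of its minimum. This is sharp for every class when $k=o(d/\log d)$: some basis, allowed to read an extra random seed, leaves an excess of $C(k)-2/d$ after $d^{(1-o(1))d/k}$ steps.

Consequently, if the span captures constant energy and the cross-predictability is $O(1/d)$, polynomially many steps give a constant advantage without any orthogonality assumption. Explicit examples with uniform inputs show that $O(1/d)$ cannot be relaxed. The lower bounds concern training on the given basis, not arbitrary nets.

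## 1. Introduction and definitions

Our starting point is a manuscript of Bamas [3], which complements the lower bounds of Abbe and Sandon [1] with positive results. A Boolean (that is, $\pm1$-valued) function $F$ is drawn from a distribution on a class $\mathcal F$, and an input $X$ is drawn from a distribution on a finite set. The net has to predict $F(X)$ with probability $1/2+\Omega(1)$.

Suppose that $F$ has, on average, a projection of constant norm on the span of Boolean functions $f_1,\dots,f_d$. The net of [3] computes these functions and trains one linear layer on top of them. One step finds the projection if the $f_i$ are orthogonal [3, Theorem 1.9], and the iteration converges quickly if their pairwise correlations are below $1/d$ [3, Theorem 1.10].

Bamas asks what happens without orthogonality, and suggests that several steps should be enough. The same training procedure is proposed, with no orthogonality assumption, in [1, Section 1.5]. We determine how many steps it can need.

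**1.1. Definition.** We write $\langle g,h\rangle=\mathbb E[gh]$ and $\|g\|$ for the associated norm. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the operator norm. Following [1, 3], let
$$\mathrm{Pred}=\mathbb E_{F,F'}\langle F,F'\rangle^2,\qquad c(\mathcal F,E)=\mathbb E_F\|\pi_E F\|^2,\qquad C(k)=\sup_{\dim E\le k}c(\mathcal F,E),$$
where $F,F'$ are independent and $\pi_E$ is the orthogonal projection on the subspace $E$. The first quantity is the cross-predictability.

The operator $Kg=\mathbb E_F[\langle F,g\rangle F]$ is positive semidefinite. The sum of its $k$ largest eigenvalues is $C(k)$, and the sum of its squared eigenvalues is $\mathrm{Pred}$. Hence
$$C(k)\le\sqrt{k\cdot\mathrm{Pred}}.\tag{1}$$
Appending an independent random seed to the input changes neither $C$ nor $\mathrm{Pred}$.

**1.2. Definition.** A *Boolean basis* of size $d$ is a vector $f=(f_1,\dots,f_d)$ of linearly independent Boolean functions. We denote its span by $E$ and its Gram matrix by $G$, and put $U=(\langle F,f_i\rangle)_{i\le d}$. The loss of a weight vector $W$ is
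$$L_F(W)=\|F-W\cdot f\|^2=1-2W\cdot U+W^\top GW.$$
Its minimum is $1-\|\pi_EF\|^2$, attained at $w_F=G^{-1}U$. Gradient descent is the recursion
$$W^0=0,\qquad W^{t+1}=(I-\eta G)W^t+\eta U+Z^t,$$
with independent $Z^t\sim\mathcal N(0,\sigma^2I)$. We write $\overline W^t$ for the iterates without noise.

The proof of [3, Theorem 1.10] uses $\eta=1$, which may diverge for a general basis. We call $\eta$ *admissible* if $1/d\le\eta\le1/\|G\|$. The rate $1/d$ is always admissible, and every admissible rate is at most $1$.

The *sign output* of the net is the sign of $W\cdot f$. The *randomized output* is the sign of $W\cdot f-\theta$, with $\theta$ uniform in $[-1,1]$. The *accuracy* is the probability that the output equals $F(X)$.

We prove three results.

- For every Boolean basis, about $d^{\,d/k}$ steps at rate $1/d$, with small noise, leave an excess loss of at most about $C(k)$ (Theorem 1.2).
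- For every class and $k=o(d/\log d)$, some basis that may read a random seed matches both the excess and the exponent (Theorem 2.3).
- Whenever $d/k$ is large, there is an explicit class with uniform inputs and $\mathrm{Pred}\approx1/k$ that lies exactly in the span of a basis of size $d$. With small or no noise, the accuracy stays at $1/2+o(1)$ for almost $d^{\,d/k}$ steps (Theorem 3.1).

For a single target, the exponent $d$ reflects classical facts about weights. Cramer's rule bounds the weights of threshold gates by about $d^{d/2}$ [8], and such bounds pass to weighted least squares [4]. Håstad [6] and Alon and Vũ [2] gave matching threshold gates and ill-conditioned matrices. The relation between large weights and small correlations is developed in [5].

These results leave a wide gap for a class of targets. The upper bound does not improve with $k$, while $k$ disjoint copies of the known examples give weights of only about $(d/k)^{d/(2k)}$. This is a constant when $k$ is proportional to $d$, whereas we obtain about $d^{\,d/(2k)}$.

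Our construction shares the use of Hadamard matrices with [2, 6]. Our upper bound uses an integer determinant to limit the number of bad directions, an idea familiar from Lück's lemma [7]. It cannot be applied to $G$ itself, which may have $d-1$ arbitrarily small eigenvalues. We apply it to the weight vectors of the targets.

**1.3. A positive result for every basis.** We use the Cauchy–Binet formula in the following form. If $(a_j,b_j)_{j\le r}$ are independent copies of a pair $(a,b)$ of bounded random vectors in $\mathbb R^r$, then
$$\mathbb E\big[\det(a_1,\dots,a_r)\det(b_1,\dots,b_r)\big]=r!\,\det\mathbb E[ab^\top].\tag{2}$$

**Claim 1.1.** *For every Boolean basis and $1\le k\le d$, the $k$-th largest eigenvalue of $\Sigma=\mathbb E_F[w_Fw_F^\top]$ is at most $d^{\,d/k}$.*

*Proof.* Fix Boolean functions $F_1,\dots,F_k$, and let $B$ be the $d\times k$ matrix with columns $w_{F_j}$. For $S\subseteq[d]$ of size $k$, let $B_S$ consist of the rows of $B$ indexed by $S$.

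Let $f'$ be the vector $f$ with its coordinates in $S$ replaced by $F_1,\dots,F_k$. Then $G^{-1}\mathbb E[ff'^\top]$ is the identity matrix with its columns in $S$ replaced by those of $B$. By (2),
$$\det B_S=\frac{\det\mathbb E[ff'^\top]}{\det\mathbb E[ff^\top]}=\frac{\mathbb E[\det P\,\det P']}{\mathbb E[(\det P)^2]},$$
where $P$ and $P'$ contain the values of $f$ and $f'$ at the same $d$ independent inputs.

Both are sign matrices. Thus $\det P$ is an integer multiple of $2^{d-1}$, and $|\det P'|\le d^{d/2}$ by Hadamard's inequality. It follows that
$$|\det P\,\det P'|\le 2^{1-d}d^{d/2}(\det P)^2$$
for every choice of inputs. Hence $|\det B_S|\le2^{1-d}d^{d/2}$, and
$$\sum_{|S|=k}(\det B_S)^2\le\binom dk4^{1-d}d^d\le d^d.$$

Now draw $F_1,\dots,F_k$ independently from the class. By (2), the expectation of the left side is $k!$ times the sum of the principal $k\times k$ minors of $\Sigma$. That sum is the $k$-th elementary symmetric polynomial of the eigenvalues. It is therefore at least the $k$-th power of the $k$-th largest one. $\square$

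**Theorem 1.2.** *For every class, input distribution and Boolean basis of size $d$, and all $1\le k\le d$ and $T\ge1$, gradient descent with $\eta=1/d$ satisfies*
$$\mathbb E\,L_F(W^T)\le1-c(\mathcal F,E)+C(k-1)+\frac{d^{\,2+d/k}}T+d^2\sigma^2 .$$

*Proof.* By Claim 6.1(b) in the appendix, the noise contributes at most $d^2\sigma^2$. We may therefore work with $\overline W^T$.

Define $M:E\to E$ by $M(w\cdot f)=\big((I-\eta G)^Tw\big)\cdot f$, where the exponent is the number of steps. Since $\|w\cdot f\|^2=w^\top Gw$, this map is a contraction. We have $w_F-\overline W^T=(I-\eta G)^Tw_F$, so
$$L_F(\overline W^T)=1-\|\pi_EF\|^2+\|M\pi_EF\|^2.$$

Let $V_0\subseteq\mathbb R^d$ be spanned by the first $k-1$ eigenvectors of $\Sigma$. Let $w'_F$ be the component of $w_F$ orthogonal to $V_0$. Claim 1.1 gives $\mathbb E|w'_F|^2\le d^{\,1+d/k}$. If $Q$ is the orthogonal projection on $\{M(v\cdot f):v\in V_0\}$, then
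$$\|M\pi_EF\|^2=\|QM\pi_EF\|^2+\|(I-Q)M(w'_F\cdot f)\|^2.$$

The map $QM$ is a contraction of rank at most $k-1$ that does not depend on $F$. Let $E'\subseteq E$ be the orthogonal complement of its kernel. The first term is at most $\|\pi_{E'}F\|^2$, whose expectation is at most $C(k-1)$.

By Claim 6.1(a), the second term is at most $d|w'_F|^2/T$. Its expectation is at most $d^{\,2+d/k}/T$. $\square$

**Corollary 1.3.** *Let $c=c(\mathcal F,E)>0$, $0<\delta<1$, $\eta=1/d$ and $\sigma\le d^{-3/2}$. After*
$$T\ge d^{\,3+d\cdot\mathrm{Pred}/((1-\delta)c)^2}$$
*steps, the randomized output has accuracy at least $\frac12+\frac{\delta c}4-\frac1{2d}$.*

*Proof.* Take $k=\lceil(1-\delta)^2c^2/\mathrm{Pred}\rceil$. By (1), we have $c^2\le d\cdot\mathrm{Pred}$, so $k\le d$. Also by (1), $C(k-1)\le(1-\delta)c$. The expected loss is thus at most $1-\delta c+2/d$, and Claim 6.1(c) applies. $\square$

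So when $c=\Omega(1)$ and $\mathrm{Pred}=O(1/d)$, the correlation hypothesis of [3, Theorem 1.10] can be dropped entirely. Here a small cross-predictability helps. A Boolean basis can hide only a few directions for long, and such a class puts little energy on any few directions.

## 2. A counterpart to Theorem 1.2

We now build Boolean variables that are almost uncorrelated with every Boolean function of $X$, although their span contains $k$ prescribed variables.

We will use *ternary* variables, with values in $\{0,\pm1\}$, at a cost of two Boolean variables each. Indeed, a ternary $z$ is the average of the Boolean variables $z\pm s(1-z^2)$, where $s$ is a fresh uniform sign. Both have the same conditional mean given $X$ as $z$.

Let $N\ge16$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $N$. It is a symmetric sign matrix with $H^2=NI$. Given indices $a_0,\dots,a_m\in[N]$ and a sign $s_0$, put
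$$s_{j+1}=s_jH_{a_ja_{j+1}},\qquad\xi_j=s_je_{a_j}\in\mathbb R^N.$$
We call $(\xi_0,\dots,\xi_m)$ a *walk*. In the *uniform walk*, $s_0$ and the $a_j$ are independent and uniform.

**Claim 2.1.**

*(a) In every walk, the vectors $H\xi_j$ and $H\xi_{j+1}-2\xi_j$ are Boolean, and $H\xi_{j+1}-\xi_j$ is ternary.*

*(b) In the uniform walk, $\mathbb E[H\xi_{j+1}\mid\xi_0,\dots,\xi_j]=\xi_j$.*

*(c) Every $v\in\mathbb R^{(m+1)N}$ with $|v|\le1/(3N\sqrt{m+1})$ is the mean of a distribution on walks whose density with respect to the uniform walk is at most $2$.*

*Proof.* The vector $H\xi_{j+1}$ is a column of $H$ up to sign, and its coordinate $a_j$ equals $s_j$. Subtracting $\xi_j$ once sets this coordinate to zero, and subtracting it twice flips it. This proves (a).

Averaging over $a_{j+1}$ gives $\mathbb E[\xi_{j+1}\mid\xi_0,\dots,\xi_j]=H\xi_j/N=H^{-1}\xi_j$, which is (b).

For (c), let $V=(\xi_0,\dots,\xi_m)$ be the uniform walk. It has mean zero and $|V|=\sqrt{m+1}$. By (b), block $(j,l)$ of $\Gamma=\mathbb E[VV^\top]$ is $H^{-|j-l|}/N$. Therefore
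$$\|N\Gamma-I\|\le2\sum_{t\ge1}N^{-t/2}\le\tfrac23,$$
and $\|\Gamma^{-1}\|\le3N$. The function $1+V^\top\Gamma^{-1}v$ thus takes values in $[0,2]$ and has expectation $1$. Under this density, the mean of $V$ is $\Gamma\Gamma^{-1}v=v$. $\square$

From now on we fix $0<\varepsilon<1$, take $A$ sufficiently large in terms of $\varepsilon$, and assume $d\ge Ak$. Let $N$ be the power of two in $(\varepsilon d/200,\ \varepsilon d/100]$, and put
$$\tau=d^{-(1-\varepsilon/2)d/(2k)}.$$
For $A$ large we have $N\ge\max(16,k)$ and
$$\tau^2\,d^{(1-\varepsilon)d/k}=d^{-\varepsilon d/(2k)}\le d^{-20}.\tag{3}$$

In the next claim, each step of a walk costs $N$ variables and divides the correlation with $X$ by $\sqrt N/2$. The walk has $N$ coordinates and the signal occupies only $k$ of them. We can therefore send the signal through the same walk $\lfloor N/k\rfloor$ times.

**Claim 2.2.** *Let $X$ be a random variable and $z$ a random vector in $\{\pm1\}^k$ with $|\mathbb E[z_i\mid X]|\le N^{-2}$ for all $i$. Using fresh randomness, one can define at most $(1-\varepsilon/10)d$ Boolean variables $g_j$ whose span contains $z_1,\dots,z_k$ and which satisfy $|\mathbb E[g_j\mid X]|\le\tau$.*

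*Proof.* Let $m$ be the largest even integer with $(m+3)N\le(1-\varepsilon/10)d$. Then
$$2\le m\le200/\varepsilon,\qquad mN\ge(1-0.15\varepsilon)d.$$
Put $R=(N/4)^{m/2}$, so that $(H/2)^m=RI$.

Define a vector $p\in\mathbb R^N$, depending on $X$, by
$$p_i=\mathbb E[z_i\mid X]\quad(i\le k),\qquad p_i=p_{i-k}/R\quad(i>k).$$
Let $v_j=(2H^{-1})^jH^{-1}p$ for $0\le j\le m$. Since $|p|\le N^{-3/2}$ and $\|2H^{-1}\|\le1/2$, the vector $v=(v_0,\dots,v_m)$ has norm at most $2N^{-2}$. For $A$ large it satisfies the hypothesis of Claim 2.1(c).

Conditionally on everything defined so far, draw a walk with mean $v$. Write $h=H\xi_0$ and $h'=H\xi_m$. Then $\mathbb E[h\mid X]=p$ and $\mathbb E[h'\mid X]=p/R$. We take the following variables:

1. the coordinates of $H\xi_{j+1}-2\xi_j$, for $0\le j<m$;
2. the ternary variables $(h_i-z_i)/2$ for $i\le k$, and $(h_i-h'_{i-k})/2$ for $k<i\le N$;
3. the variables $h'_i$, for $N-k<i\le N$.

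Their total cost is $mN+2N+k\le(1-\varepsilon/10)d$ Boolean variables.

*The span.* Write $\equiv$ for coordinatewise equality modulo the span of these variables. The first group gives $\xi_j\equiv(H/2)\xi_{j+1}$, and hence $h\equiv Rh'$. The second group then gives
$$z_i\equiv Rh'_i\quad(i\le k),\qquad h'_i\equiv Rh'_{i+k}\quad(i\le N-k).$$
The third group gives $h'_i\equiv0$ for $i>N-k$. By downward induction, $h'_i\equiv0$ for all $i$, so $z_i\equiv0$. These relations hold for every walk, whatever its distribution.

*The conditional means.* The first group has conditional mean $Hv_{j+1}-2v_j=0$. The second has conditional mean zero by the definition of $p$. For $i>N-k$,
$$|\mathbb E[h'_i\mid X]|=|p_i|/R\le R^{-1-\lfloor(i-1)/k\rfloor}\le(N/4)^{-m\lfloor N/k\rfloor/2}.$$
For $A$ large, $N/4\ge d^{1-\varepsilon/4}$ and
$$m\lfloor N/k\rfloor\ge(1-0.15\varepsilon)\frac dk-\frac{200}\varepsilon\ge\Big(1-\frac\varepsilon4\Big)\frac dk.$$
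The conditional mean is therefore at most $\tau$ in absolute value. $\square$

We can now match Theorem 1.2 for an arbitrary class.

**Theorem 2.3.** *For every $0<\varepsilon<1$ there is $A$ with the following property. Take any class and input distribution, and integers $d\ge2$ and $1\le k\le d/(A\log_2d)$. There is a Boolean basis of size $d$, made of functions of $X$ and an independent random seed, such that*
$$c(\mathcal F,E)\ge C(k)-1/d$$
*and, for every $F\in\mathcal F$:*

*(a) $L_F(W)\ge1-1/d$ whenever $|W|^2\le d^{(1-\varepsilon)d/k}$;*

*(b) $\mathbb E\,L_F(W^T)\ge1-1/d$ for every admissible $\eta$, every $\sigma\ge0$ and every $T\le d^{(1-\varepsilon)d/k}$.*

*Proof.* Let $u_1,\dots,u_k$ be orthonormal eigenfunctions of $K$ for its $k$ largest eigenvalues $\lambda_i$. If $\lambda_i<d^{-2}$, or if there is no $i$-th eigenvalue, set $u_i=0$ instead. Then
$$\mathbb E_F\sum_i\langle F,u_i\rangle^2\ge C(k)-k/d^2.$$
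For the retained eigenfunctions, Cauchy–Schwarz gives $\lambda_i|u_i(x)|=|\mathbb E_F[\langle F,u_i\rangle F(x)]|\le\sqrt{\lambda_i}$. Thus $|u_i|\le d$ for all $i$.

To *round* a real number is to replace it at random by its floor or its ceiling, preserving its mean. Independently for each $i$, let $Y_i^0$ be a rounding of $d\,u_i(X)$. Let $Y_i^{j+1}$ be a rounding of $Y_i^j/2$, for $0\le j<J=\lceil4\log_2d\rceil$.

We have $|Y_i^j|\le\lceil d^2/2^j\rceil$, so $Y_i^J$ is ternary. Let $z_i=Y_i^J$ if this is nonzero, and let $z_i$ be a fresh uniform sign otherwise. The variables
$$Y_i^j-2Y_i^{j+1}\quad(j<J),\qquad z_i-Y_i^J$$
are ternary and have conditional mean zero given $X$. They cost $2k(J+1)\le12k\log_2d\le\varepsilon d/10$ Boolean variables. Their span contains $Y_i^0-2^Jz_i$, and
$$|\mathbb E[z_i\mid X]|\le d^2/2^J\le d^{-2}\le N^{-2}.$$

Add the variables of Claim 2.2. Extract a basis of the resulting span, and complete it to size $d$ with fresh uniform signs. Now $E$ contains every $Y_i^0$, and $|\mathbb E[f_j\mid X]|\le\tau$ for all $j$.

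Given $X$, the errors $Y_i^0/d-u_i(X)$ are independent, centered and bounded by $1/d$. Hence
$$\Big\|F-\sum_i\langle F,u_i\rangle Y_i^0/d\Big\|^2\le1-\sum_i\langle F,u_i\rangle^2+d^{-2}.$$
Averaging over $F$ gives $c(\mathcal F,E)\ge C(k)-(k+1)/d^2\ge C(k)-1/d$.

Since $F$ is a Boolean function of $X$, we have $|U|\le\sqrt d\,\tau$. Thus $L_F(W)\ge1-2\sqrt d\,\tau|W|$, and (a) follows from (3).

For (b), the matrix $I-\eta G$ is a contraction, so $|\overline W^T|\le T|U|$. By Claim 6.1(b) and (3),
$$\mathbb E\,L_F(W^T)\ge L_F(\overline W^T)\ge1-2Td\tau^2\ge1-1/d.\qquad\square$$

Together, the two theorems give an algorithmic meaning to the function $C$ introduced in [3, Section 2]. Fix a class. Let $\Delta(d,T)$ be the supremum, over Boolean bases of size $d$ that may read a seed, of the average excess loss after $T$ noiseless steps at rate $1/d$. In the range of Theorem 2.3,
$$\Delta\big(d,\lceil d^{\,d/k+3}\rceil\big)\le C(k)+\frac1d,\qquad\Delta\big(d,\lfloor d^{(1-\varepsilon)d/k}\rfloor\big)\ge C(k)-\frac2d .$$

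For example, the monomials of a fixed degree studied in [3, Theorem 1.1] form an orthonormal class. If there are $k$ of them, then $\mathrm{Pred}=1/k$. Every Boolean basis of size $O(k)$ whose span contains them gives a constant advantage in polynomially many steps. For $d\ge Ak\log_2d$, some basis of size $d$ captures $1-1/d$ of their energy, yet keeps the loss at $1-1/d$ or more for $d^{(1-\varepsilon)d/k}$ steps.

## 3. An explicit example with uniform inputs

Theorem 2.3 does not reach the boundary $d\cdot\mathrm{Pred}=O(1)$ of the polynomial regime. It also bounds only the loss, and a very small output could still have the correct sign. The next result addresses both points, with computable functions and uniform inputs as in [3].

**Theorem 3.1.** *For every $0<\varepsilon<1$ there is $A$ with the following property. For all $k\ge1$ and $d\ge Ak$, there are $n$ with $d\le n\le d^{O(1)}$, a Boolean basis of size $d$ on $\{\pm1\}^n$, and a class $\mathcal F$ of $k$ Boolean functions, all computable in time polynomial in $d$. For uniform $X$ and $F$ they satisfy:*

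*(a) $\mathcal F\subseteq E$ and $1/k\le\mathrm{Pred}\le(1+1/d)/k$;*

*(b) for every admissible $\eta$, every $0\le\sigma\le d^{-5}$ and every $1\le T\le d^{(1-\varepsilon)d/k}$, both the sign output and the randomized output of $W^T$ have accuracy at most $1/2+1/d$.*

The range of $\sigma$ includes noiseless descent and the variance $2^{-n}$ used in [3].

*Proof.* We first define the joint law of the functions, then realize it on the cube, and finally follow the descent.

*The joint law.* Take a uniform walk $(\zeta_0,\dots,\zeta_4)$. Let $y$ and $z$ consist of the first $k$ coordinates of $H\zeta_0$ and $H\zeta_4$, respectively. The targets are $y_1,\dots,y_k$. They are orthonormal because $\mathbb E[\zeta_0\zeta_0^\top]=I/N$.

The coordinates of $H\zeta_{j+1}-\zeta_j$, for $0\le j<4$, are ternary and cost $8N$ Boolean variables. By Claim 2.1(b), they have conditional mean zero given $\zeta_0$. Modulo their span,
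$$\zeta_0\equiv H^4\zeta_4=N^2\zeta_4.$$
Thus $y\equiv N^2z$, and $\mathbb E[z\mid\zeta_0]=y/N^2$.

Add the variables of Claim 2.2, with $\zeta_0$ in the role of $X$. We now have at most $8N+(1-\varepsilon/10)d\le d-1$ Boolean variables. Their span contains every $y_i$, and their inner products with the $y_i$ are at most $\tau$ in absolute value.

Finally, add a decoy $D$. With probability $1/d$ it equals a uniformly chosen coordinate of $y$, and otherwise it is a fresh uniform sign. Then
$$\langle D,y_i\rangle=\nu:=1/(dk)\quad\text{for all }i,$$
and the inner product of $D$ with each of the previous Boolean variables is at most $\tau$ in absolute value.

*Realization on the cube.* All probabilities above are rational and computable in time polynomial in $d$. The walk of Claim 2.2 has density at most $2$, so it can be drawn by rejection sampling.

Since $\log(1/\tau)\le d\log d$, a polynomial-time algorithm using polynomially many fair bits samples the joint law within total variation distance $\tau$. If the rejection sampling has not stopped in time, the algorithm uses an arbitrary walk. The linear relations therefore always hold.

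Regard the fair bits as the input and the sampled variables as functions of it. Extract a basis containing $D$, complete it to size $d$ with new input bits, and pad the input so that $n\ge d$. Each inner product has changed by at most $2\tau$. In particular, $1/k\le\mathrm{Pred}\le1/k+4\tau^2$, and (a) follows from (3).

*The descent.* Fix a target, and let $e$ be the coordinate vector corresponding to $D$. Then
$$U=\nu e+u,\qquad Ge=e+u',\qquad|u|,|u'|\le3\sqrt d\,\tau.$$
Put $\alpha_t=\nu(1-(1-\eta)^t)$ and $r_t=\overline W^t-\alpha_te$. We have $r_0=0$ and
$$r_{t+1}=(I-\eta G)r_t+\eta(u-\alpha_tu').$$
Using Claim 6.1(a), the bound $\sum_{t<T}(2t+1)^{-1/2}\le\sqrt{2T}$, and (3), we get
$$\|r_T\cdot f\|=|G^{1/2}r_T|\le6\sqrt d\,\tau\sum_{t<T}\sqrt{\frac\eta{2t+1}}\le6\tau\sqrt{2dT}\le d^{-4}.$$
Claim 6.1(b) now gives
$$\mathbb E\,\|W^T\cdot f-\alpha_TD\|^2\le d^{-8}+d^2\sigma^2\le2d^{-8}.$$

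On the other hand, $d^{-3}\le\eta\nu\le\alpha_T\le1/d$. By Markov's inequality, the sign output equals $D$ except with probability $2d^{-2}$. Its accuracy is at most
$$\frac12+\frac{\nu+2\tau}2+\frac2{d^2}\le\frac12+\frac1d.$$
By Claim 6.1(c), the randomized output has accuracy at most $\frac12+\frac12(d^{-1}+2d^{-4})\le\frac12+\frac1d$. $\square$

Here $c(\mathcal F,E)=1$. As $d\cdot\mathrm{Pred}\to\infty$, the exponent in Corollary 1.3 is therefore optimal, including its leading constant as $\delta\to0$. Letting $d/k$ tend to infinity arbitrarily slowly shows that no weaker upper bound than $\mathrm{Pred}=O(1/d)$ guarantees a polynomial number of steps.

## 4. Singular values of sign matrices

Alon and Vũ [2] showed that the largest possible norm of the inverse of a $d\times d$ sign matrix is $d^{(1/2+o(1))d}$. Our construction extends this to the $k$-th largest singular value $s_k$, for every $k=o(d)$.

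**Corollary 4.1.** *Every invertible $d\times d$ sign matrix $P$ satisfies $s_k(P^{-1})\le d^{\,d/(2k)}$. For every $0<\varepsilon<1$ there is $A$ such that, if $d\ge Ak$, some such matrix satisfies $s_k(P^{-1})\ge d^{(1-\varepsilon)d/(2k)}$.*

*Proof.* Up to sign, a $k\times k$ minor of $P^{-1}$ is a complementary minor of $P$ divided by $\det P$. It is thus at most $2^{1-d}d^{d/2}$ in absolute value. There are $\binom dk^2\le4^{d-1}$ such minors, and the sum of their squares is at least $s_k(P^{-1})^{2k}$. This proves the upper bound.

For the lower bound, take the joint law in the proof of Theorem 3.1, without the decoy. Extract a basis $f$ and complete it to size $d$ with fresh signs. Write $y=B^\top f$, where $B$ is a $d\times k$ matrix. Since $I_k=B^\top\mathbb E[fy^\top]$ and $\|\mathbb E[fy^\top]\|\le d\tau$, we have $s_k(B)\ge1/(d\tau)$.

Let the rows of $P$ be $d$ linearly independent values of $f$. Then $PB$ is a $d\times k$ sign matrix, so $\|PB\|\le d$. It follows that $s_k(P^{-1})\ge s_k(B)/d\ge1/(d^2\tau)$, and (3) concludes the proof. $\square$

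## 5. Questions and remarks

The lower bounds apply to the net built on the given basis. They do not say that the classes are hard for every net. For instance, the class of Theorem 3.1 is easy to learn with its own members as the basis. The step counts are for plain gradient descent, whereas Theorem 2.3(a) constrains every method of choosing the last layer.

Theorem 1.2 fails for real-valued bases. If $u_1,\dots,u_d$ are orthonormal Boolean functions, the basis $u_1,\ u_1+\delta u_2,\dots,u_1+\delta u_d$ hides $u_2,\dots,u_d$ for arbitrarily long as $\delta\to0$.

Does Theorem 2.3 hold for every class in the remaining range, where $k$ lies between $d/\log d$ and $o(d)$? Theorem 3.1 covers this range for one class, and we leave the general case open.

## 6. Appendix

We collect the standard estimates used above.

**Claim 6.1.** *Let $\eta$ be admissible and $t\ge0$.*

*(a) $\|G^{1/2}(I-\eta G)^t\|^2\le1/(\eta(2t+1))$.*

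*(b) For each $F$, the vector $W^t-\overline W^t$ is centered and $\mathbb E\|(W^t-\overline W^t)\cdot f\|^2\le d^2\sigma^2$. Consequently,*
$$L_F(\overline W^t)\le\mathbb E\,L_F(W^t)\le L_F(\overline W^t)+d^2\sigma^2.$$

*(c) The randomized output of $W$ has accuracy at least $\frac12+\frac14(1-L_F(W))$ and at most $\frac12+\frac12\|W\cdot f\|$.*

*Proof.* For (a), let $\lambda$ be an eigenvalue of $G$, so that $\eta\lambda\in(0,1]$. The number $(2t+1)\eta\lambda(1-\eta\lambda)^{2t}$ is a binomial probability, and so is at most $1$.

For (b), we have $W^t-\overline W^t=\sum_{s<t}(I-\eta G)^{t-1-s}Z^s$. Each eigenvalue $\lambda$ contributes at most
$$\sigma^2\lambda\sum_{s\ge0}(1-\eta\lambda)^{2s}\le\sigma^2/\eta\le d\sigma^2$$
to the expected squared norm. The cross term in the expected loss vanishes because the noise is centered.

For (c), let $g$ be $W\cdot f$ truncated to $[-1,1]$. The accuracy is $\frac12+\frac12\langle F,g\rangle$. The upper bound follows from $\|g\|\le\|W\cdot f\|$. The lower bound follows from $L_F(W)\ge\|F-g\|^2\ge1-2\langle F,g\rangle$. $\square$
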